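\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\tg}{\tilde g}

\title{Lower Bounds on the Subgradient Cost of Conjugate Gradient and Descent Methods on the Moreau--Yosida Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jauny and Kumar proved that a spectral conjugate gradient method on the Moreau--Yosida regularization converges R-linearly when its proximal subproblems are solved to a relative tolerance. We count the subgradient evaluations behind such a rate. Let the objective be an $M$-Lipschitz convex function plus $\frac\mu2\norm{x-x_0}^2$, let $\lambda$ be the regularization parameter, and put $\kappa=1/(\lambda\mu)$. Reaching accuracy $\epsilon$ has optimal complexity of order $S=M^2/(\mu\epsilon)$. We prove that their method, with a nearly exact line search and a small relative tolerance, needs $\Omega(\kappa S)$ evaluations. Every method with a relative tolerance, monotone sufficient decrease and steps bounded by a multiple of the proximal step needs $\Omega(\sqrt\kappa\,S+\kappa)$. Both bounds hold in high dimension, for large $\kappa$ and $S$, against every deterministic inner solver, including those with warm starts and unlimited memory. Both are tight up to logarithms. In particular, the relative-error proximal point method can be implemented with $\widetilde O(\sqrt\kappa\,S+\kappa)$ evaluations.
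\end{abstract}

\section{Introduction}

A standard way to apply conjugate gradient (CG) methods to a nonsmooth convex problem $\min_x f(x)$ is to run them on the Moreau--Yosida regularization (MYR)
\begin{equation}\label{myr}
F(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\norm{z-x}^2\Big\},\qquad\lambda>0 .
\end{equation}
If $p(x)$ is the minimizer in \eqref{myr}, then $F$ has gradient $g(x)=(x-p(x))/\lambda$. We call $z$ an \emph{$\varepsilon$-proximal point} of $x$ if it solves \eqref{myr} to within $\varepsilon$ in value. At the iterate $x_k$, a practical method finds an $\varepsilon_k$-proximal point $z_k$ and uses
\begin{equation}\label{approx}
F^a_k=f(z_k)+\frac1{2\lambda}\norm{z_k-x_k}^2,\qquad \tg_k=\frac{x_k-z_k}{\lambda}
\end{equation}
in place of $F(x_k)$ and $g(x_k)$.

This scheme appears in the Newton-type method of Fukushima and Qi \cite{fq} and in the CG methods of Yuan, Wei and Li \cite{ywl}, Woldu et al.\ \cite{woldu}, and Abdollahi and Fatemi \cite{af}. Jauny and Kumar \cite{jk} combine it with a spectral CG direction and a Wolfe-type line search. For $\mu$-strongly convex $f$, and tolerances that decay geometrically and are at most a small multiple of the squared norm of the direction, they obtain an R-linear rate $1-\Omega(1/\kappa)$, where $\kappa=1/(\lambda\mu)\ge1$ \cite[Theorem 3.6]{jk}.

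That rate counts outer iterations, each of which contains a nonsmooth problem. With Lipschitz constant $M$ and target accuracy $\epsilon$, the optimal number of subgradient evaluations for minimizing $f$ is of order $S=M^2/(\mu\epsilon)$ \cite{ny}. A single late subproblem, solved from scratch, can cost as much, so the direct estimate of the total work is about $\kappa S$. Consecutive subproblems differ only in their centers, however, and one may hope that warm starts or stored subgradients remove the factor $\kappa$.

The closest earlier results analyze particular solvers. Kiwiel \cite{kiwiel} and D\'iaz and Grimmer \cite{dg} bound the cost of the proximal bundle method with a fixed parameter by $O(\epsilon^{-3})$ on Lipschitz convex problems, by adding the costs of the successive subproblems. Liang and Monteiro \cite{lm} reach the optimal order for a range of parameters by replacing the descent test with an absolute tolerance. For smooth problems with exact gradients, Nemirovski and Yudin \cite{ny} and Das Gupta et al.\ \cite{dasgupta} study the slow worst-case behavior of CG with exact line search. We know of no lower bound beyond $\Omega(S)$ on the subgradient cost of MYR-based line search methods that holds for every inner solver.

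This paper proves two such bounds and shows that they are tight up to logarithms. The lower bounds concern deterministic implementations, a fixed $\lambda$, large $\kappa$ and $S$, and unrestricted dimension.
\begin{enumerate}
\item[(i)] With a nearly exact line search and a small relative tolerance, the method of \cite{jk} needs $\Omega(\kappa)$ iterations and $\Omega(\kappa S)$ evaluations, whatever the inner solver does (Theorem~\ref{thm:cg}). Solving every subproblem from scratch attains this up to logarithms (Proposition~\ref{prop:cold}).
\item[(ii)] Changing the direction or the line search cannot restore the optimal order $S$, as long as the tolerance is relative, the decrease is monotone and sufficient, and the steps have length $O(\lambda\norm{\tg_k})$. Every such method needs $\Omega(\sqrt\kappa\,S+\kappa)$ evaluations (Theorem~\ref{thm:bounded}).
\item[(iii)] The bound in (ii) is attained up to logarithms by a new implementation of the relative-error proximal point method, which produces many iterates from few subproblems (Theorem~\ref{thm:upper}). In the worst case, the CG method in (i) is therefore polynomially more expensive than unit proximal steps.
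\end{enumerate}
On Lipschitz convex problems, (i) and (ii) give $\Omega(\epsilon^{-3})$ and $\Omega(\epsilon^{-5/2})$, against $O(\epsilon^{-2})$ for the subgradient method (Remark~\ref{rem:convex}). We prove nothing about Wolfe steps that are neither nearly exact nor bounded.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:lower} constructs the hard functions and proves the lower bounds, and Section~\ref{sec:upper} gives the matching implementations.

\section{Preliminaries}\label{sec:prelim}

Throughout, $x_0$ is the starting point and
\begin{equation}\label{class}
f(x)=h(x)+\frac\mu2\norm{x-x_0}^2,\qquad \kappa=\frac1{\lambda\mu}\ge2,\qquad S=\frac{M^2}{\mu\epsilon}\ge2,
\end{equation}
where $h$ is convex and $M$-Lipschitz. We write $x^\star$ for the minimizer and $F^\star=\min F=\min f$. An \emph{$\epsilon$-solution} is a point with $F(x)-F^\star\le\epsilon$. Since $F\le f$, our lower bounds also apply to the goal $f(x)-F^\star\le\epsilon$.

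An \emph{oracle} returns the value and one subgradient of $h$ at a queried point. An \emph{implementation} is a deterministic procedure that knows all the parameters, queries the oracle anywhere, and outputs $x_0,z_0,x_1,z_1,\dots$. Because $F^a_k$ involves $f(z_k)$, it must query $z_k$ before it outputs $x_{k+1}$. Its memory and arithmetic are unrestricted. If $x_K$ is the first $\epsilon$-solution, the \emph{cost} is the number of queries made before $x_K$ is output; if there is none, the cost is infinite. Assumptions on a run are imposed only for $k<K$.

The method of \cite{jk} sets $d_0=-\tg_0$, $y_k=\tg_{k+1}-\tg_k$ and
\begin{equation}\label{scg}
x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-\theta_{k+1}\tg_{k+1}+\beta_kd_k .
\end{equation}
It has parameters $\rho>0$, $0<\eta<\frac34$ and $\tau>\frac14+\eta$. If $|d_k^\top y_k|<\rho$, then $\beta_k=0$ and $\theta_{k+1}=1$. Otherwise it computes
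\[
\hat\beta_k=\frac{\tg_{k+1}^\top y_k}{d_k^\top y_k}-\frac{\norm{y_k}^2\,d_k^\top\tg_{k+1}}{(d_k^\top y_k)^2},\qquad
\hat\theta_{k+1}=1-\frac{\norm{y_k}^2\,d_k^\top\tg_{k+1}}{(d_k^\top y_k)(y_k^\top\tg_{k+1})}.
\]
Then $\beta_k$ is $\hat\beta_k$ truncated to $|\beta_k|\norm{d_k}\le\frac14\norm{\tg_{k+1}}$, and $\theta_{k+1}$ is $\hat\theta_{k+1}$ if this lies in $[\frac14+\eta,\tau]$ and $1$ otherwise. With $\bar\tau=\max\{\tau,1\}+\frac14$, the truncation gives
\begin{equation}\label{cone}
\tg_k^\top d_k\le-\eta\norm{\tg_k}^2,\qquad\norm{d_k}\le\bar\tau\norm{\tg_k}.
\end{equation}
The Wolfe-type conditions of \cite{jk} are
\begin{equation}\label{wolfe}
F^a_{k+1}-F^a_k\le\delta\alpha_k\tg_k^\top d_k,\qquad\tg_{k+1}^\top d_k\ge\sigma\tg_k^\top d_k .
\end{equation}

We use the following standard facts. Here $p_\Lambda$ and $g_\Lambda$ denote $p$ and $g$ with $\Lambda$ in place of $\lambda$, and $v\in\partial_\varepsilon f(x)$ means that $f(y)\ge f(x)+v^\top(y-x)-\varepsilon$ for all $y$.
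\begin{enumerate}
\item[(P1)] The map $p_\Lambda$ is nonexpansive, $g_\Lambda$ is $1/\Lambda$-Lipschitz, and $v=g_\Lambda(x)$ if and only if $v\in\partial f(x-\Lambda v)$. The number $\Lambda\norm{g_\Lambda(x)}$ is nondecreasing in $\Lambda$ and at most $\norm{x-x^\star}$.
\item[(P2)] $F$ is $\mu/2$-strongly convex, so $F(x)-F^\star\le\norm{g(x)}^2/\mu$. Also $f(x)\ge F(x)+\frac\lambda2\norm{g(x)}^2$.
\item[(P3)] $\norm{\tg_k-g(x_k)}\le\sqrt{2\varepsilon_k/\lambda}$. Hence, if $\varepsilon_k\le\frac\lambda8\norm{\tg_k}^2$, then $\frac12\norm{\tg_k}\le\norm{g(x_k)}\le\frac32\norm{\tg_k}$, and $F^a_k\le f(x_k)$ by (P2).
\item[(P4)] If $v\in\partial_\varepsilon f(x)$ and $v'\in\partial_{\varepsilon'}f(x')$, then $(v-v')^\top(x-x')\ge-\varepsilon-\varepsilon'$. In particular, $v\in\partial_\varepsilon f(x-\Lambda v)$ implies $\norm{v-g_\Lambda(x)}^2\le\varepsilon/\Lambda$.
\item[(P5)] If $v\in\partial_\varepsilon f(z)$, then $z$ is a proximal point of $x$ with tolerance $\varepsilon+\norm{x-z-\lambda v}^2/(2\lambda)$. This follows by inserting the affine minorant of $f$ into \eqref{myr}.
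\end{enumerate}

Finally, replacing $f(x)$ by $\ell_1f(x/\ell_2)$ and $(x_0,\lambda,\epsilon,\rho)$ by $(\ell_2x_0,\lambda\ell_2^2/\ell_1,\ell_1\epsilon,\rho\ell_1^2/\ell_2^2)$ preserves $\kappa$, $S$, the iteration \eqref{scg} and the assumptions below. We may therefore prescribe $\lambda$ and the product $\mu\epsilon$ in each proof.

\section{The Lower Bounds}\label{sec:lower}

We start from a maximum of simple pieces and attach a hard nonsmooth problem to each piece. An accurate proximal point on a piece must solve the problem attached to it, and different problems share no information. It then remains to force the iterates through many pieces.

\subsection{The hidden blocks}

Let $\phi_0,\dots,\phi_n$ be convex $3$-Lipschitz functions on a Euclidean space $W$ containing $x_0$. Let $\Delta>0$ and put
\[
L=M/4,\qquad T=\lfloor\lambda L^2/(4\Delta)\rfloor,\qquad U=\R^{2(n+1)T},
\]
where we assume $L>3$ and $T\ge1$. Points of $W\oplus U$ are written $x=(w,u)$. For orthonormal vectors $\omega_{j,i}\in U$, with $0\le j\le n$ and $1\le i\le T$, let $c(x)$ have the entries $c_{j,i}(x)=\omega_{j,i}^\top u$. Inequalities and positive parts of such vectors are taken entrywise. Define
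\begin{equation}\label{hard}
h(x)=\max_j\Big\{\phi_j(w)+\max\big\{-\Delta,\ L\max_ic_{j,i}(x)\big\}\Big\}+L\norm{c(x)_+}.
\end{equation}
This function is convex and $M$-Lipschitz, and every subgradient $\zeta$ satisfies $c(\zeta)\ge0$. We say that $x$ \emph{opens block $j$} if $c_{j,i}(x)<0$ for all $i$.

Each block is the classical function of Nemirovski and Yudin \cite{ny}, and the first lemma is their resisting oracle applied to many blocks. Orthogonal blocks are used in a similar way for finite sums in \cite{ws}.

\begin{lemma}\label{lem:resist}
For every implementation and $1\le m\le n+1$, there are vectors $\omega_{j,i}$ and an oracle for \eqref{hard} such that the first $mT-1$ queries together open fewer than $m$ blocks.
\end{lemma}

\begin{proof}
We choose the vectors during the run. Each new vector is orthogonal to those already chosen and to all queries so far, including the current one. The dimension of $U$ allows this. At a query, all entries of $c$ belonging to unchosen vectors will thus be zero, so the value of $h$ is determined.

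For a subgradient of the first term of \eqref{hard}, take maximizing indices. This involves at most one unchosen vector, which we now choose. The last term has a subgradient involving only vectors with $c_{j,i}>0$, and these are already chosen. Repeated queries receive the same answer.

After $mT-1$ queries, or after the last one if there are fewer, choose the remaining vectors in the same way and extend the oracle arbitrarily. Fewer than $m$ blocks were complete at that time. Each other block contains a vector orthogonal to all these queries, so it has not been opened.
\end{proof}

The next lemma says when a proximal point must open a block.

\begin{lemma}\label{lem:open}
Let $f$ be given by \eqref{class} and \eqref{hard}.
\begin{enumerate}
\item[(a)] If $\norm{g(x)}<L$, then $c(p(x))\le0$.
\item[(b)] Let $z=(w,u)$ be an $\varepsilon$-proximal point of $x$. If $\phi_j(w)\ge\phi_i(w)+\Delta$ for all $i\ne j$, and $\varepsilon+\norm{c(x)_+}^2/\lambda\le\Delta/2$, then $z$ opens block $j$.
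\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $p=p(x)$ and $g(x)=\zeta+\mu(p-x_0)$ with $\zeta\in\partial h(p)$. If $c(p)_+\ne0$, let $\nu=c(p)_+/\norm{c(p)_+}$. Then $c(\zeta)\ge L\nu$, so $\norm{g(x)}\ge\nu^\top c(g(x))\ge L$.

(b) Suppose not. Then $h(z)\ge\phi_j(w)$. Let $r$ have entries $\Delta/L$ in block $j$ and $0$ elsewhere, so that $\norm r^2\le\lambda\Delta/4$. Obtain $z'$ from $z$ by replacing $c(z)$ with $\min\{c(z),-r\}$. Then $h(z')\le\phi_j(w)-\Delta$. For every point $y$,
\[
\norm{z'-y}^2-\norm{z-y}^2\le\norm{c(y)_++r}^2 .
\]
Indeed, a changed entry either moves closer to that of $c(y)$, or ends at a distance from it equal to the corresponding entry of $c(y)+r$. Apply this with $y=x$ and $y=x_0$, and use $\lambda\mu\le1$. Passing from $z$ to $z'$ lowers the objective in \eqref{myr} by at least
\[
\Delta-\frac{\norm{c(x)_+}^2+\norm r^2}\lambda-\frac\mu2\norm r^2\ge\frac58\Delta-\frac{\norm{c(x)_+}^2}\lambda>\varepsilon,
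\]
which is a contradiction.
\end{proof}

\subsection{The spectral conjugate gradient method}

We consider runs of the following kind.

\begin{assumption}\label{ass:cg}
The iterates follow \eqref{scg}, with $\varepsilon_0\le\gamma_0\lambda\norm{d_0}^2$ and
\[
\varepsilon_{k+1}\le\gamma_0\lambda\norm{d_k}^2,\qquad|\tg_{k+1}^\top d_k|\le\sigma_0|\tg_k^\top d_k| .
\]
\end{assumption}

The tolerances in \cite{jk} decrease, so the conditions on $\varepsilon_k$ follow from Assumption~4 of that paper with constant $\gamma_0\lambda$. The last condition is the strong Wolfe curvature condition, and it includes exact line search.

Exhibiting one slow trajectory is not enough. The implementation chooses its own errors, and could accumulate them over many iterations to steer away. We need a trajectory that attracts all nearby runs.

\subsubsection{The reference trajectory}

Normalize $\lambda=\frac1{100}$ and $\mu\epsilon=\frac14$, so that $\mu=100/\kappa$ and $M^2=S/4$. Let $\xi>0$ be a sufficiently small absolute constant, and set
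\[
\sigma_0=\xi^2,\qquad\Delta=\xi^4,\qquad\gamma_0=\xi^8,\qquad n=\lfloor\xi^4/\mu\rfloor .
\]
We take $\kappa$ and $S$ so large that $n\ge1$, $T\ge1$ and $L>3$. In this subsection the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $\xi$, $n$ or the iteration index.

Put $b=0$ if the normalized $\rho$ is at least $3.3$, and $b=\frac14$ otherwise. Let $s=b/\sqrt{1+b^2}\le\frac14$. The space $W$ is spanned by orthonormal vectors $e_0,\dots,e_{n+2}$ and a vector $v$ orthogonal to them, with $\norm v^2=(1+2s)/(1-s)$. The reference trajectory is $kv+e_k$, starting at $x_0=e_0$. Its directions and gradients are
\[
\bar d_k=v+e_{k+1}-e_k,\qquad\bar g_0=-\bar d_0,
\]
\[
\bar g_{k}=s\bar d_{k-1}-\bar d_{k}=-(1-s)v-se_{k-1}+(1+s)e_k-e_{k+1}\qquad(k\ge1).
\]
Direct computation gives
\begin{equation}\label{ident}
\norm{\bar d_k}^2=\frac3{1-s},\quad\norm{\bar g_{k+1}}^2=3(1+s),\quad\bar g_{k+1}^\top\bar d_k=0,\quad\bar g_{k+2}^\top\bar d_k=-(1+3s).
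\end{equation}
Hence all these vectors have norm at most $2$, and
\[
b\norm{\bar g_{k+1}}=s\norm{\bar d_k},\qquad\bar g_k^\top\bar d_k=-\norm{\bar g_k}^2,\qquad\bar g_{k+1}^\top\bar g_k\le0 .
\]

Let $\Pi$ be the orthogonal projection onto the span of all the $e_l$, and $\Pi_j$ the one onto the span of the $e_l$ with $l\ne j\pm1$. Let $\psi$ be the MYR of $\frac1{10}\norm\cdot$ with parameter $1-\lambda$. For $0\le j\le n$, define the $2.1$-Lipschitz pieces
\[
\phi_j(w)=\bar g_j^\top(w-e_j)+\psi\big(\Pi_j(w-e_j+\lambda\bar g_j)\big).
\]
Finally, let $R_0=\{e_0\}$ and $R_k=\{w\in W:\norm{\Pi w-e_k}\le\frac1{20},\ v^\top w\ge0\}$ for $1\le k\le n$.

\begin{lemma}\label{lem:local}
For every choice of the vectors $\omega_{j,i}$, the following hold.
\begin{enumerate}
\item[(a)] Within distance $0.03$ of $R_k$, we have $\phi_k\ge\phi_j+\frac12$ for all $j\ne k$.
\item[(b)] If $x=(w,u)$ has $w\in R_k$, $\norm{x-x_0}\le5n$ and $\norm{c(x)_+}\le2\xi^3$, then
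\[
g(x)=\bar g_k+\Pi_k(w-e_k)+O(\xi^2),\qquad\norm{g(x)}\le\tfrac52,\qquad\mu\norm{p(x)-x_0}=O(\xi^4).
\]
\item[(c)] No $\epsilon$-solution lies within distance $5n$ of $x_0$, and $f(x_0)-F^\star\le9\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Such a point is within $0.08$ of some $e_k+tv$ with $t\ge0$, where $t=0$ if $k=0$. For $j\ne k$ we have $\bar g_j^\top(e_k-e_j)\le-1$ and $t\bar g_j^\top v\le t\bar g_k^\top v$. So at $e_k+tv$ the affine part of $\phi_k$ exceeds that of $\phi_j$ by at least $1$. Moving by $0.08$ loses at most $0.32$. The $\psi$-terms lie between $0$ and $(\sqrt2+0.1)/10<0.16$.

(b) Let $H$ and $\hat H$ be the MYRs of $h$ and of $\max_j\phi_j$. The proximal map of $\phi_k$ moves points by at most $0.021$. By (a), $\hat H$ therefore agrees with the MYR of $\phi_k$ near $R_k$. The MYR of $\psi$ equals $\frac12\norm\cdot^2$ on the ball of radius $\frac1{10}$. Completing the square gives, near $R_k$,
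\begin{equation}\label{Hhat}
\hat H(w)=\bar g_k^\top(w-e_k)-\frac\lambda2\norm{\bar g_k}^2+\frac12\norm{\Pi_k(w-e_k)}^2 .
\end{equation}
Now $h\ge\max_j\phi_j-\Delta$ everywhere, and $h\le\max_j\phi_j$ where $c\le0$. Thus, at every point,
\begin{equation}\label{sandwich}
\hat H(w)-\Delta\le H(x)\le\hat H(w)+\norm{c(x)_+}^2/(2\lambda).
\end{equation}
Subtract from $H$ the tangent of $\hat H-\Delta$ at $w$. The result is nonnegative, has a $1/\lambda$-Lipschitz gradient, and is $O(\xi^4)$ at $x$. Its gradient at $x$ is therefore $O(\xi^2)$, that is, $\nabla H(x)=\nabla\hat H(w)+O(\xi^2)$.

For any $x$, the point $p(x)$ is the proximal point for $h$ of $x-\lambda\mu(p(x)-x_0)$. By nonexpansiveness,
\begin{equation}\label{mueffect}
\norm{g(x)-\nabla H(x)}\le\mu\norm{p(x)-x_0}\le\mu\norm{x-x_0}+\lambda\mu\norm{g(x)} .
\end{equation}
Since $\mu\le n\mu\le\xi^4$, all three claims follow.

(c) We have $h(x)\ge\bar g_0^\top(x-x_0)-\Delta$. Hence $F^\star\ge-2/\mu-1$, and $F\ge-10n-1$ within distance $5n$ of $x_0$. For $t\ge0$ we have $h(x_0+tv)\le1-(1-s)\norm v^2t$. Taking $t=(1-s)/\mu$ and using $(1-s)(1+2s)\ge1$ gives $F^\star\le1-1/(2\mu)$. As $\epsilon=1/(4\mu)$ and $f(x_0)\le1$, both claims hold for small $\xi$.
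\end{proof}

\subsubsection{Stability of the trajectory}

Write $x_k=(w_k,u_k)$. We measure the deviations of position and direction by
\[
r_k=\Pi w_k-e_k,\qquad q_k=d_k-\bar d_k .
\]

\begin{lemma}\label{lem:stable}
For every choice of the $\omega_{j,i}$, a run that obeys Assumption~\ref{ass:cg} satisfies, for $0\le k\le n$,
\begin{gather}
w_k\in R_k,\qquad\norm{x_k-x_0}\le5k,\qquad\norm{r_k}\le\xi,\qquad\norm{q_k}\le\xi,\label{ind1}\\
\norm{c(d_k)_+}\le\xi^3,\qquad\norm{c(x_k+\alpha d_k)_+}\le2\xi^3\quad\text{for }\alpha\in[\tfrac12,2].\label{ind2}
\end{gather}
Moreover $\tg_k=\bar g_k+O(\xi)$, and $\alpha_k=1+O(\xi)$ for $k<n$.
\end{lemma}

\begin{proof}
By (P3) and Lemma~\ref{lem:local}(b), $\tg_0=g(x_0)+O(\xi^4)$. So $r_0=0$ and $q_0=O(\xi^2)$, which gives \eqref{ind1} for $k=0$. The argument of Step~3 below, without the term containing $\beta_k$, gives \eqref{ind2} for $k=0$.

Suppose that \eqref{ind1} and \eqref{ind2} hold up to some $k<n$. By Lemma~\ref{lem:local}(c), $k<K$. Also $\tg_i=g(x_i)+O(\xi^4)$ for $i\le k+1$, and $\tg_i=\bar g_i+O(\xi)$ for $i\le k$.

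\smallskip\noindent\textit{Step 1: the step length.} For $|\alpha-1|\le\frac1{100}$ we have
\[
\Pi(x_k+\alpha d_k)-e_{k+1}=(\alpha-1)(e_{k+1}-e_k)+O(\xi).
\]
Lemma~\ref{lem:local}(b) therefore applies to $x_k+\alpha d_k$ with index $k+1$, and gives
\[
g(x_k+\alpha d_k)^\top d_k=\alpha-1+O(\xi).
\]
The left side is nondecreasing in $\alpha$ on all of $\R$, and it is $O(\xi^2)$ at $\alpha_k$ by Assumption~\ref{ass:cg}. Hence $\alpha_k=1+O(\xi)$. It follows that $w_{k+1}\in R_{k+1}$, $\norm{x_{k+1}-x_k}\le5$, and
\begin{equation}\label{gnext}
r_{k+1}=O(\xi),\qquad\tg_{k+1}=\bar g_{k+1}+\Pi_{k+1}r_{k+1}+O(\xi^2).
\end{equation}

\smallskip\noindent\textit{Step 2: the parameters.} We have $d_k^\top y_k=\norm{\bar g_k}^2+O(\xi)$. If $b=0$, then $\norm{\bar g_k}^2=3$, so the safeguard sets $\beta_k=0$ and $\theta_{k+1}=1$. If $b=\frac14$, then $\norm{\bar g_k}^2\in[3.7,4]$ and the safeguard is inactive. In that case $\tg_{k+1}^\top y_k\ge3$ and $d_k^\top\tg_{k+1}=O(\xi^2)$. Thus $\hat\theta_{k+1}=1+O(\xi^2)$ and $\hat\beta_k\ge\frac23$, so $\hat\beta_k$ is truncated. In both cases, whatever $\eta$ and $\tau$ are,
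\begin{equation}\label{params}
\theta_{k+1}=1+O(\xi^2),\qquad\beta_k=b\norm{\tg_{k+1}}/\norm{d_k}\in[0,0.3].
\end{equation}

\smallskip\noindent\textit{Step 3: the hidden coordinates.} Let $p=p(x_{k+1})$. Write $g(x_{k+1})=\zeta+\mu(p-x_0)$ with $\zeta\in\partial h(p)$, and put $\pi=c(\zeta)\ge0$. By Lemmas~\ref{lem:open}(a) and~\ref{lem:local}(b),
\[
c(x_{k+1})=(1+\lambda\mu)c(p)+\lambda\pi\le\lambda\pi,\qquad c(\tg_{k+1})=\pi+O(\xi^4).
\]
So $c(d_{k+1})=-\theta_{k+1}\pi+\nu$, where $\nu=\beta_kc(d_k)+O(\xi^4)$ has $\norm{\nu_+}\le\xi^3$. For $\alpha\in[\frac12,2]$ we have $\alpha\theta_{k+1}\ge\lambda$, and hence $c(x_{k+1}+\alpha d_{k+1})\le\alpha\nu$. This proves \eqref{ind2} for $k+1$.

\smallskip\noindent\textit{Step 4: linearization.} Write $\doteq$ for equality up to $O(\xi^2)$ in norm. Let $\chi_i=e_i^\top r_i$, and let $P_i$ project onto $\bar d_i^{\perp}$. Steps 1 and 2 apply at every $i\le k$, and yield
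\begin{align}
r_{i+1}&\doteq r_i+\Pi q_i+(\alpha_i-1)(e_{i+1}-e_i),\label{lin1}\\
\chi_{i+1}&\doteq-\bar g_{i+1}^\top q_i,\label{lin2}\\
q_{i+1}&\doteq-\Pi_{i+1}r_{i+1}+sP_iq_i+\tfrac s3\chi_{i+1}\bar d_i .\label{lin3}
\end{align}
Relation \eqref{lin1} is the position update. Relation \eqref{lin2} is $\tg_{i+1}^\top d_i\doteq0$, expanded using \eqref{gnext} and $\Pi_{i+1}\bar d_i=e_{i+1}$. For \eqref{lin3}, note that $\Pi_{i+1}\bar g_{i+1}=(1+s)e_{i+1}$. By \eqref{ident},
\[
\norm{\tg_{i+1}}\doteq\norm{\bar g_{i+1}}\big(1+\tfrac13\chi_{i+1}\big),\qquad\frac{d_i}{\norm{d_i}}\doteq\frac{\bar d_i+P_iq_i}{\norm{\bar d_i}},
\]
and we insert these into \eqref{scg} and \eqref{params}.

\smallskip\noindent\textit{Step 5: contraction.} We treat the coordinates ahead of the iterate, then those near it, then all of them.

Let $Q_i$ project onto the span of the $e_l$ with $l\ge i+2$. By \eqref{lin1} and \eqref{lin3},
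\begin{equation}\label{ahead}
Q_ir_{i+1}\doteq Q_i(r_i+q_i),\qquad Q_{i+1}(r_{i+1}+q_{i+1})\doteq sQ_{i+1}q_i .
\end{equation}
Put $X_i=\norm{Q_i(r_i+q_i)}$ and $Y_i=\norm{Q_iq_i}$. Up to $O(\xi^2)$, we get $X_{i+1}\le sY_i$ and $Y_{i+1}\le X_i+sY_i$. Thus
\[
2X_{i+1}+Y_{i+1}\le\tfrac34(2X_i+Y_i)+O(\xi^2).
\]
As $X_0,Y_0=O(\xi^2)$, it follows that $Q_ir_{i+1}\doteq0$ for all $i\le k$.

Next, let $J_i$ be the projection of $W\oplus U$ that deletes the components along $e_0,\dots,e_{i-1}$. It fixes $\bar d_i$ and $\bar g_{i+1}$, and it commutes with $P_i$. The previous paragraph gives $J_{i+1}\Pi_{i+1}r_{i+1}\doteq\chi_{i+1}e_{i+1}$. Hence \eqref{lin3} implies
\begin{equation}\label{near}
J_{i+1}q_{i+1}\doteq J_{i+1}\big(sP_iJ_iq_i-\chi_{i+1}m_i\big),\qquad m_i=e_{i+1}-\tfrac s3\bar d_i .
\end{equation}
By \eqref{ident},
\[
\norm{m_i}^2=1-\frac{2s}3+\frac{s^2}{3(1-s)}\le1,\qquad|\bar g_{i+2}^\top m_i|=s\Big(\frac23-s\Big)\le\frac19,\qquad s\norm{\bar g_{i+2}}\le\frac12 .
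\]
Put $B_i=|\bar g_{i+1}^\top q_i|$ and $Z_i=\norm{P_iJ_iq_i}$. Up to $O(\xi^2)$, relations \eqref{lin2} and \eqref{near} give $B_{i+1}\le\frac19B_i+\frac12Z_i$ and $Z_{i+1}\le B_i+\frac14Z_i$. Thus
\[
B_{i+1}+\tfrac34Z_{i+1}\le\tfrac{11}{12}\big(B_i+\tfrac34Z_i\big)+O(\xi^2).
\]
So $B_i,Z_i=O(\xi^2)$. By \eqref{lin2} and \eqref{near}, $\chi_i\doteq0$ and $J_iq_i\doteq0$ for all $i\le k+1$.

The $e_{i+1}$-component of \eqref{lin1} now gives $\alpha_i\doteq1$, and its $e_i$-component gives $e_i^\top r_{i+1}\doteq0$. Since also $e_{i+2}^\top r_{i+1}\doteq0$, we have $\Pi_{i+1}r_{i+1}\doteq r_{i+1}$. Moreover $P_iq_i\doteq q_i$, because $\bar d_i^\top q_i\doteq0$. Therefore \eqref{ahead} holds with $\Pi$ in place of every $Q_i$. The same contraction yields $r_{k+1}\doteq0$ and $\Pi q_{k+1}\doteq0$. Together with $J_{k+1}q_{k+1}\doteq0$, this gives $q_{k+1}\doteq0$. For small $\xi$, \eqref{ind1} follows for $k+1$.
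\end{proof}

We can now combine stability with the two lemmas on hidden blocks.

\begin{theorem}\label{thm:cg}
There are absolute constants $\sigma_0,\gamma_0,c_0,C_0>0$ with the following property. Let $\kappa,S\ge C_0$, and let $\rho,\eta,\tau$ be any admissible parameters. For every implementation there are a problem \eqref{class} in dimension $O(\kappa S)$, with $f(x_0)-F^\star\le9\epsilon$, and an oracle such that, if the run obeys Assumption~\ref{ass:cg}, then
\[
K\ge c_0\kappa\qquad\text{and}\qquad\text{cost}\ \ge\ c_0\,\kappa S=c_0\,\frac{M^2}{\lambda\mu^2\epsilon}.
\]
\end{theorem}

\begin{proof}
Take the vectors and the oracle of Lemma~\ref{lem:resist} with $m=n+1$. Lemmas~\ref{lem:local}(c) and~\ref{lem:stable} give $K\ge n+1\ge\xi^4\kappa/100$.

Let $k\le n$. Since $\norm{\tg_k}\le3$, the $W$-component of $z_k=x_k-\lambda\tg_k$ is within $0.03$ of $R_k$. Also $\varepsilon_k+\norm{c(x_k)_+}^2/\lambda=O(\xi^6)\le\Delta/2$. By Lemmas~\ref{lem:local}(a) and~\ref{lem:open}(b), $z_k$ opens block $k$. So all $n+1$ blocks are opened before $x_K$ is output, and the cost is at least $(n+1)T$. As $\xi$ is fixed, $T$ is of order $S$.
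\end{proof}

\begin{remark}
On this problem, the first $n$ nearly exact steps automatically satisfy \eqref{wolfe} for all $\delta\le\frac14$ and $\sigma\ge\sigma_0$. They are thus legitimate steps of the method of \cite{jk}. Indeed, by \eqref{mueffect}, $F-H$ changes by $O(\xi^4)$ along a step. Then \eqref{Hhat} and \eqref{sandwich} give
\[
F^a_k-F^a_{k+1}\ge1+2s-\tfrac\lambda2-O(\xi),\qquad\text{while}\qquad\tfrac14\alpha_k|\tg_k^\top d_k|\le\tfrac34+s+O(\xi).
\]
\end{remark}

\subsection{Descent methods with bounded steps}

We now drop all formulas for the direction and keep three inequalities.

\begin{assumption}\label{ass:bounded}
For constants $0<\gamma\le\frac18$, $A>0$ and $0<a\le1$,
\[
\varepsilon_k\le\gamma\lambda\norm{\tg_k}^2,\qquad\norm{x_{k+1}-x_k}\le A\lambda\norm{\tg_k},\qquad F^a_k-F^a_{k+1}\ge a\norm{\tg_k}\norm{x_{k+1}-x_k}.
\]
\end{assumption}

Assumption~4 of \cite{jk} implies the first inequality with $\gamma=\frac1{32}$. The other two hold for any direction satisfying \eqref{cone} and any step $\alpha_k\le\bar\alpha\lambda$ satisfying the first condition in \eqref{wolfe}, with $A=\bar\alpha\bar\tau$ and $a=\delta\eta/\bar\tau$. This includes monotone Armijo backtracking from $\bar\alpha\lambda$.

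\begin{theorem}\label{thm:bounded}
There are $c_1,C_1>0$, depending only on $a$ and $A$, with the following property. Let $\kappa,S\ge C_1$. For every implementation there are a problem \eqref{class} in dimension $O(\sqrt\kappa\,S)$, with $f(x_0)-F^\star\le9\epsilon$, and an oracle such that, if the run obeys Assumption~\ref{ass:bounded}, its cost is at least $c_1(\sqrt\kappa\,S+\kappa)$.
\end{theorem}

\begin{proof}
Normalize $\lambda=1$ and $\mu\epsilon=\frac18$, so that $\mu=1/\kappa$ and $M^2=S/8$. Let $W=\R$, $x_0=0$, and
\[
G=128/a,\qquad\Delta=5G^2,\qquad\ell=2\sqrt{\Delta\kappa},\qquad n=\lfloor\kappa/(8\ell)\rfloor .
\]
For large $C_1$ we have $n\ge\kappa/(16\ell)$, $(A+1)G\le\ell/8$, $L>2G$ and $T\ge1$. Take the affine pieces
\[
\phi_j(w)=-w+\frac\mu2w^2-\frac\mu2(w-j\ell)^2,\qquad0\le j\le n,
\]
and apply Lemma~\ref{lem:resist} with $m=\lceil n/2\rceil$. If $|w-j\ell|\le\ell/4$, then $\phi_j(w)$ exceeds every other piece by at least $\mu\ell^2/4=\Delta$.

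We have $h(w,u)\ge-w-\Delta$, and $h(w,0)\le-\frac78w$ for $w\ge0$. For large $C_1$ it follows that
\[
f(x_0)=0,\qquad-\kappa\le F^\star\le-\tfrac38\kappa,\qquad F(w,u)\ge-w-\Delta-\tfrac12 .
\]
Since $\epsilon=\kappa/8$, the first $\epsilon$-solution has $w_K\ge\kappa/4-\Delta-\frac12\ge\kappa/8+\ell$. The projections of the steps onto $W$ therefore cover $[0,\kappa/8+\ell]$.

Call step $k$ \emph{steep} if $\norm{\tg_k}>G$, and \emph{shallow} otherwise. By (P3), $F^a_0\le f(x_0)=0$, so the total decrease of $F^a_k$ is at most $\kappa$. Hence the steep steps have total length at most $\kappa/(aG)=\kappa/128$.

Consider the disjoint intervals $I_j=[j\ell-\ell/8,\,j\ell+\ell/8]$ for $1\le j\le n$. The steep steps can cover at most $\kappa/(32\ell)\le n/2$ of them. Each remaining $I_j$ meets the projection of some shallow step $k$. The $W$-component of $z_k$ is then within $(A+1)G\le\ell/8$ of $I_j$, and so within $\ell/4$ of $j\ell$. By (P3) and Lemma~\ref{lem:open}(a), $\norm{c(x_k)_+}\le\norm{g(x_k)}\le\frac32G$. Therefore
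\[
\varepsilon_k+\norm{c(x_k)_+}^2\le\big(\tfrac18+\tfrac94\big)G^2\le\Delta/2,
\]
and $z_k$ opens block $j$ by Lemma~\ref{lem:open}(b). At least $m$ blocks are opened, so the cost is at least $mT$, which is of order $\sqrt\kappa\,S$.

Finally, the projections of the shallow steps cover a set of measure at least $\kappa/9$. Each such step lies within $(A+1)G$ of its point $z_k$. So at least $\kappa/(18(A+1)G)$ distinct points are queried.
\end{proof}

\begin{remark}\label{rem:convex}
Fix $M$, $\lambda$ and $R$, let $\epsilon$ be small, and take $\mu=18\epsilon/R^2$. The hard functions then satisfy $\norm{x_0-x^\star}\le R$ and are $2M$-Lipschitz on the ball of radius $2R$ about $x_0$. For convex functions with these two properties, Theorems~\ref{thm:cg} and~\ref{thm:bounded} give, under their respective assumptions,
\[
\Omega\Big(\frac{M^2R^4}{\lambda\epsilon^3}\Big)\qquad\text{and}\qquad\Omega\Big(\frac{M^2R^3}{\lambda^{1/2}\epsilon^{5/2}}\Big).
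\]
The projected subgradient method needs $O(M^2R^2/\epsilon^2)$ evaluations on the same class.
\end{remark}

\section{Matching Implementations}\label{sec:upper}

\subsection{Solving one subproblem}

The first lemma is the known primal--dual estimate for the conditional gradient method applied to the dual problem \cite{bach}. We include its short proof.

\begin{lemma}\label{lem:inner}
Given $x$, $\Lambda>0$ and $\varepsilon>0$, one can find $v\in\partial_\varepsilon f(x-\Lambda v)$ with $O(1+M^2\Lambda/\varepsilon)$ queries.
\end{lemma}

\begin{proof}
Let $q(y)=\frac\mu2\norm{y-x_0}^2+\frac1{2\Lambda}\norm{y-x}^2$. Maintain a convex combination $l$ of tangents of $h$, and put
\[
z=\arg\min(l+q),\qquad\Gamma=h(z)-l(z),\qquad r=\min(h+q)-\min(l+q)\in[0,\Gamma].
\]
Then $v=(x-z)/\Lambda=\nabla l+\mu(z-x_0)$ lies in $\partial_\Gamma f(z)$, so we stop when $\Gamma\le\varepsilon$. Starting from the tangent at the minimizer of $q$ gives $r\le M^2\Lambda/2$.

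Mixing in the tangent at $z$ with weight $t\in[0,1]$ lowers $r$ by at least $t\Gamma-2t^2M^2\Lambda$, by strong convexity of $q$. The case $t=1$ shows that $\Gamma\le\frac52M^2\Lambda$. We may thus take $t=\Gamma/(4M^2\Lambda)$. Until we stop, each step then lowers $r$ by at least $\max\{r,\varepsilon\}^2/(8M^2\Lambda)$. So $r\le\varepsilon$ after $\lceil8M^2\Lambda/\varepsilon\rceil$ steps, and at most as many further steps are possible.
\end{proof}

This already shows that Theorem~\ref{thm:cg} is tight up to logarithms.

\begin{proposition}\label{prop:cold}
For fixed $0<\sigma_0\le\frac12$, $\gamma_0>0$, $\eta$ and $\tau$, some implementation obeys Assumption~\ref{ass:cg} on every problem \eqref{class} and has cost $O(\kappa S\log\kappa\log S)$.
\end{proposition}

\begin{proof}
Solve every subproblem to tolerance $c_2\lambda\mu\epsilon$, with $c_2$ a small constant. By Lemma~\ref{lem:inner} and (P5), each costs $O(S)$ queries. For $k<K$, (P2) gives $\norm{g(x_k)}^2\ge\mu\epsilon$. So all gradient errors are at most $\sqrt{2c_2}\norm{g(x_k)}$, and the tolerance conditions hold by \eqref{cone}.

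Bisect on $\alpha$ until the computed slope along $d_k$, divided by $\tg_k^\top d_k$, lies in $[\sigma_0/2,\sigma_0]$. By (P2) and \eqref{cone}, an initial bracket of length $O(1/\mu)$ suffices. For small $c_2$, the true ratios at the ends of any bracket differ by at least $\sigma_0/4$, so its length is $\Omega(\lambda)$. The search thus ends after $O(\log\kappa)$ trials.

The true slope at the accepted point is negative. Hence
\[
F(x_k)-F(x_{k+1})\ge\tfrac\lambda2\norm{g(x_{k+1})-g(x_k)}^2=\Omega\big(\lambda\norm{g(x_k)}^2\big).
\]
By (P2) and $F(x_0)-F^\star\le M^2/(2\mu)$, there are $O(\kappa\log S)$ iterations.
\end{proof}

For the rest of the paper, normalize $\lambda=1$, fix $0<\gamma\le\frac18$, and put
\[
D=\lceil\log_2(56\kappa)\rceil,\qquad\vartheta=\frac{\sqrt\gamma}{30D},\qquad G_\star=\frac12\sqrt{\mu\epsilon},\qquad\xi=\frac{\vartheta^2G_\star}{10}.
\]
The notation $\widetilde O$ hides powers of $\log(\kappa S)$ and of $1/\gamma$. A \emph{pair} is a couple $(x,v)$ with $v\in\partial_{\xi^2}f(x)$. A step from $x$ to $x'$ is \emph{admissible} if $x'$ is a $\gamma\norm{x-x'}^2$-proximal point of $x$.

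The next lemma finds a pair near a distant proximal point, at a cost that depends only logarithmically on $\Lambda$. It uses the recursive regularization of Allen-Zhu \cite{az}, which Davis and Drusvyatskiy \cite{dd} applied to the MYR.

\begin{lemma}\label{lem:far}
Given $x$ and $1\le\Lambda\le28\kappa$, one can find with $\widetilde O(S)$ queries a pair $(x',v')$ such that $\norm{v'-g_\Lambda(x)}\le\xi$ and $\norm{x'-p_\Lambda(x)}\le\Lambda\xi$.
\end{lemma}

\begin{proof}
Let $J=\lceil\log_2\Lambda\rceil$, $\Lambda_i=2^{-i}\Lambda$, $\xi'=\xi/(J+1)$ and $x^0=x$. For $i=0,\dots,J$, use Lemma~\ref{lem:inner} to find $v^i\in\partial_{\Lambda_i\xi'^2}f(x^i-\Lambda_iv^i)$, and set $x^{i+1}=x^i-\Lambda_{i+1}v^i$. Each stage costs $O(1+M^2/\xi'^2)=\widetilde O(S)$.

Put $g^i=g_{\Lambda_i}(x^i)$. By (P4), $\norm{v^i-g^i}\le\xi'$. By (P1), $g^i=g_{\Lambda_{i+1}}(x^i-\Lambda_{i+1}g^i)$, so $\norm{g^{i+1}-g^i}\le\xi'$. Thus every $v^i$ is within $\xi$ of $g^0=g_\Lambda(x)$. Take $v'=v^J$ and $x'=x^J-\Lambda_Jv^J$. This is a pair because $\Lambda_J\le1$. The bound on $x'$ holds because $(x-x')/\Lambda$ is a convex combination of the $v^i$.
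\end{proof}

\subsection{Many steps from few subproblems}

Define the \emph{excess} of two pairs $(x,v)$ and $(x',v')$ as $E=(v-v')^\top(x-x')$. By (P4), $E\ge-2\xi^2$. Averaging the two subgradient inequalities gives the transportation formula (see \cite{bss}):
\begin{equation}\label{transport}
(1-t)v+tv'\in\partial_{\xi^2+E_+/4}f\big((1-t)x+tx'\big),\qquad0\le t\le1 .
\end{equation}
A segment with small excess therefore needs no further subproblems. We reduce the excess by bisection. The resulting square-root count is analogous to that of the sandwich algorithm for convex functions of one variable \cite{rote}.

\begin{lemma}\label{lem:connect}
Let $(x,v)$ and $(x',v')$ be pairs with excess $E_0$ and $G=\norm v\ge G_\star$. Let $N\le7\kappa$ be a positive integer such that
\[
\norm{v'-v}\le4\vartheta G,\qquad\norm{(x-x')/N-v}\le4\vartheta G,\qquad E_0\le4\vartheta^2G^2N .
\]
Then $N$ admissible steps leading from $x$ to $x'$ can be found with $\widetilde O(\sqrt N\,S)$ queries.
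\end{lemma}

\begin{proof}
Place the two pairs at times $0$ and $N$ and join them by an edge of depth $0$. Split every edge with excess $E>\vartheta^2G^2$ as follows. Let $(\bar x,\bar v)$ be the average of its two end pairs, and let $\Lambda=E/(\vartheta G)^2>1$. Apply Lemma~\ref{lem:far} at $\bar x+\Lambda\bar v$ with parameter $\Lambda$. Place the resulting pair $(\bar x+X,\bar v+V)$ at the middle time.

By Lemma~\ref{lem:far}, $\norm{X+\Lambda V}\le2\Lambda\xi$. Expanding the excesses $E',E''$ of the two new edges gives $E'+E''=E/2+2X^\top V$. Therefore
\begin{equation}\label{split}
E'_++E''_++\frac{\norm X^2}\Lambda+\Lambda\norm V^2\le\frac E2+4\Lambda\xi^2+4\xi^2\le\frac{1+\vartheta^2}2E .
\end{equation}
In particular, excesses never grow, so $\Lambda\le4N\le28\kappa$, as Lemma~\ref{lem:far} requires.

Since $(1+\vartheta^2)^D\le2$, the positive excesses at depth $i\le D$ sum to at most $8\vartheta^2G^2N2^{-i}$. So no edge of depth $D$ is split, and at most $\min\{2^i,8N2^{-i}\}$ edges of depth $i$ are split. The total number of splits is $O(\sqrt N)$.

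By \eqref{split}, a split at depth $i$ has $\norm V\le\vartheta G$ and $\norm X\le E/(\vartheta G)\le8\vartheta GN2^{-i}$. The edge has duration $N2^{-i}$, so the split changes velocities by at most $16\vartheta G$. Let $(x(t),v(t))$ be the final piecewise linear interpolant. As $D\ge4$,
\[
\norm{v(t)-v}\le2D\vartheta G,\qquad\norm{\dot x(t)+v}\le17D\vartheta G .
\]
By \eqref{transport}, $v(t)\in\partial_{\vartheta^2G^2}f(x(t))$ for all $t$. By (P5), for each integer $0\le k<N$, the point $x(k+1)$ is a proximal point of $x(k)$ with tolerance at most
\[
\vartheta^2G^2+\tfrac12(19D\vartheta G)^2\le\gamma G^2/4 .
\]
Since $\norm{x(k)-x(k+1)}\ge G/2$, each of these steps is admissible.
\end{proof}

\subsection{The algorithm}

The algorithm works in phases. Each phase starts from a pair $(x,v)$, where $x$ is the current iterate, and reduces $\norm v$. Call an integer $N\ge1$ \emph{long} if $N\ge6\kappa$, or if Lemma~\ref{lem:far}, applied at $x$ with $\Lambda=N$, returns $\norm{v'}\le(1-\vartheta^2)\norm v$.

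\begin{algorithm}[H]
\caption{Proximal point method with shared subproblems}\label{algo}
\begin{algorithmic}[1]
\Statex \textbf{Initialization:} Set $x=x_0$, take $v\in\partial f(x_0)$, and let $N_0=\lceil\vartheta^{-2}\rceil$.
\Statex \textbf{Step 1.} Set $G=\norm v$. If $G\le G_\star$, stop. If $N_0$ is long, go to Step 3.
\Statex \textbf{Step 2.} By bisection on $[N_0,\lceil6\kappa\rceil]$, find a long $N$ such that $N-1$ is not long. Let $(x',v')$ be the pair given by Lemma~\ref{lem:far} with $\Lambda=N$. Take the $N$ steps of Lemma~\ref{lem:connect}, set $(x,v)\leftarrow(x',v')$, and go to Step 1.
\Statex \textbf{Step 3.} Find $v'\in\partial_{\xi^2}f(x-v')$ by Lemma~\ref{lem:inner}. If $\norm{v'}\le G_\star$, stop. Otherwise take the step $(x,v)\leftarrow(x-v',v')$. If $\norm v\le(1-\vartheta^2/2)G$, go to Step 1; if not, repeat Step 3.
\end{algorithmic}
\end{algorithm}

For each step we query and output $z_k=x_{k+1}$. At the final iterate we set $z_k=x_k$.

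\begin{theorem}\label{thm:upper}
For every $0<\gamma\le\frac18$ and every problem \eqref{class}, Algorithm~\ref{algo} generates iterates $x_{k+1}=x_k-\lambda\tg_k$ that obey Assumption~\ref{ass:bounded} with $A=1$ and $a=\frac12$. It stops at an $\epsilon$-solution after $\widetilde O(\sqrt\kappa\,S+\kappa)$ queries.
\end{theorem}

\begin{proof}
Consider a phase starting at $(x,v)$ with $G>G_\star$, so that $\xi\le\vartheta^2G/10$. Strong convexity gives $\frac\mu2\norm{x-x^\star}^2\le G\norm{x-x^\star}+\xi^2$, whence $\norm{x-x^\star}\le3\kappa G$. By (P1), $\norm{g_N(x)}\le G/2$ for $N\ge6\kappa$. Thus every long $N$ satisfies
\begin{equation}\label{long}
\norm{g_N(x)}\le(1-0.9\vartheta^2)G,
\end{equation}
and the pair in Step 2 always has $\norm{v'}\le(1-\vartheta^2)G$.

\smallskip\noindent\textit{Case 1: the phase uses Step 2.} Write $\hat g=g_N(x)$. Since $N-1\ge N_0$ is not long, (P1) gives
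\[
\norm{\hat g}\ge(1-1/N)(1-1.1\vartheta^2)G\ge(1-3\vartheta^2)G .
\]
Therefore
\[
2(v-\hat g)^\top\hat g+\norm{v-\hat g}^2=G^2-\norm{\hat g}^2\le6\vartheta^2G^2 .
\]
By (P4), $N(v-\hat g)^\top\hat g\ge-\xi^2$. Hence $\norm{v-\hat g}\le3\vartheta G$ and $(v-\hat g)^\top\hat g\le3\vartheta^2G^2$. Both $v'$ and $(x-x')/N$ lie within $\xi$ of $\hat g$, and $\norm{\hat g}\le G$. So the hypotheses of Lemma~\ref{lem:connect} hold. Including the bisection and the queries at the $z_k$, the phase costs $\widetilde O(\sqrt\kappa\,S+\kappa)$.

\smallskip\noindent\textit{Case 2: the phase uses Step 3.} Its steps are admissible by (P5), since $\xi^2\le\gamma G_\star^2$. With $x$ the first point of the phase, put $\hat g=g_{N_0}(x)$, $\hat p=p_{N_0}(x)$ and
\[
\Phi(y)=f(y)-f(\hat p)-\hat g^\top(y-\hat p)\ge0 .
\]
Initially $\Phi(x)\le N_0(v-\hat g)^\top\hat g+\xi^2\le N_0G^2$. By \eqref{long}, a step that does not end the phase lowers $\Phi$ by at least
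\[
\norm{v'}^2-\hat g^\top v'-\xi^2\ge0.4\,\vartheta^2G\norm{v'}-\xi^2\ge\vartheta^2G^2/10 .
\]
So the phase has $O(\vartheta^{-4})$ steps and costs $\widetilde O(S)$.

\smallskip
Each completed phase multiplies $G$ by at most $1-\vartheta^2/2$, and initially $G\le M=2\sqrt S\,G_\star$. Hence there are $O(\vartheta^{-2}\log S)$ phases, which gives the bound on the cost.

Under either stopping rule, (P4) gives $\norm{g(x)}\le G_\star+\xi\le\sqrt{\mu\epsilon}$. So $x$ is an $\epsilon$-solution by (P2). Admissibility is the first inequality of Assumption~\ref{ass:bounded}, and the second holds with $A=1$. Finally, $F^a_{k+1}\le f(x_{k+1})$, by (P3) or, at the final iterate, by definition. As $f(x_{k+1})=F^a_k-\frac12\norm{\tg_k}^2$, the third inequality holds with $a=\frac12$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:bounded} and~\ref{thm:upper} determine the optimal cost under Assumption~\ref{ass:bounded}, up to logarithms, whenever $A\ge1$ and $a\le\frac12$. The steps of Algorithm~\ref{algo} satisfy the first condition in \eqref{wolfe} with $d_k=-\tg_k$ and $\delta=\frac12$, but they need not satisfy the curvature condition. The optimal cost over all Wolfe steps remains open, as does the case of randomized implementations.
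\end{remark}

\begin{thebibliography}{99}
\bibitem{af} F. Abdollahi and M. Fatemi. An efficient conjugate gradient method with strong convergence properties for non-smooth optimization. \emph{J. Math. Model.} 9, 2021.
\bibitem{az} Z. Allen-Zhu. How to make the gradients small stochastically. arXiv:1801.02982, 2018.
\bibitem{bach} F. Bach. Duality between subgradient and conditional gradient methods. \emph{SIAM J. Optim.} 25, 2015.
\bibitem{bss} R. S. Burachik, C. A. Sagastiz\'abal and B. F. Svaiter. $\varepsilon$-enlargements of maximal monotone operators: theory and applications. In \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, Kluwer, 1999.
\bibitem{dasgupta} S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.
\bibitem{dd} D. Davis and D. Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556, 2018.
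\bibitem{dg} M. D\'iaz and B. Grimmer. Optimal convergence rates for the proximal bundle method. \emph{SIAM J. Optim.} 33, 2023.
\bibitem{fq} M. Fukushima and L. Qi. A globally and superlinearly convergent algorithm for nonsmooth convex minimization. \emph{SIAM J. Optim.} 6, 1996.
\bibitem{jk} Jauny and G. Kumar. A Wolfe-type spectral conjugate gradient method for nonsmooth convex optimization problems. arXiv:2608.11689, 2026.
\bibitem{kiwiel} K. C. Kiwiel. Efficiency of proximal bundle methods. \emph{J. Optim. Theory Appl.} 104, 2000.
\bibitem{lm} J. Liang and R. D. C. Monteiro. A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes. \emph{SIAM J. Optim.} 31, 2021.
\bibitem{ny} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{rote} G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing} 48, 1992.
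\bibitem{woldu} T. G. Woldu, H. Zhang, X. Zhang and Y. H. Fissuh. A modified nonlinear conjugate gradient algorithm for large-scale nonsmooth convex optimization. \emph{J. Optim. Theory Appl.} 185, 2020.
\bibitem{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{Advances in Neural Information Processing Systems} 29, 2016.
\bibitem{ywl} G. Yuan, Z. Wei and G. Li. A modified Polak--Ribi\`ere--Polyak conjugate gradient algorithm for nonsmooth convex programs. \emph{J. Comput. Appl. Math.} 255, 2014.
\end{thebibliography}

\end{document}
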